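\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.2cm]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newenvironment{pf}{\noindent\textbf{Proof~~}}{\hfill$\blacksquare$\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\step}[1]{\medskip\noindent$\bullet$ \underline{#1}\par\medskip}

\title{A travel-time criterion for the approximate local rejection\\ of a boundary disturbance in a wave equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a possibly unstable wave equation in a smooth bounded domain of dimension at least two. A Dirichlet control, an unknown Dirichlet disturbance and an interior sensor occupy three arbitrary open sets, and a smooth interior region with connected complement has to be protected. The plant is assumed stabilizable and detectable at a rate above the desired one, and the disturbance is bounded in $H^1$ on unit time intervals. We prove that stabilizing feedback can make the $L^2$ effect of the disturbance in the region arbitrarily small if and only if an inequality between three travel times holds. Two of these times are measured along paths that go around the region. If the inequality holds, a linear and strictly causal feedback law suffices. If it fails, no causal controller succeeds. If it is strict, controls of size $M$ leave a residual $O(1/\log M)$. This order is optimal when a segment joins the region transversally to an uncontrolled part of the disturbed boundary and the coefficients are constant near that segment.
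\end{abstract}

\section{Introduction}

\hspace{0.6cm}\textbf{Matched and unmatched disturbances.} A feedback law designed for an ideal model has to work in the presence of unknown inputs. When such an input enters at the same place as the control, it can be cancelled on the spot. In this way Guzm\'an, Huerta and Parada \cite{GHP} obtain any prescribed decay rate for an unstable string with a disturbed end. A persistent disturbance that enters elsewhere fixes part of the boundary value, so the whole state cannot be brought to rest. One can still try to keep a given region almost at rest, which is the aim of active noise control. We determine for which positions of the disturbance, the sensor, the actuator and the region this can be done, and at what cost.

\medskip
\textbf{A wave equation with noncollocated disturbance.} Let $\Omega\subset\R^n$, $n\ge2$, be a bounded connected open set with smooth boundary $\Gamma$. Let $\Gamma_c,\Gamma_p\subset\Gamma$ and $O\subset\Omega$ be nonempty open sets, which carry the control $U$, the disturbance $p$ and the sensor. The protected region $\omega$ is a nonempty smooth open set such that $\overline\omega\subset\Omega$ and $D=\Omega\setminus\overline\omega$ is connected. For real coefficients that are smooth on $\overline\Omega$ we put
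\[
\cL u=u_{tt}-\Delta u-2\lambda(x)u_t-\alpha(x)\cdot\nabla u-\beta(x)u .
\]
The state is $\bu=(u,u_t)\in X=L^2(\Omega)\times H^{-1}(\Omega)$, and the plant is
\begin{equation}\label{plant}
\left\{\begin{array}{ll}
\cL u=0&\mbox{in }(0,\infty)\times\Omega,\\
u=U+p&\mbox{on }(0,\infty)\times\Gamma,\\
\bu(0)=\xi,\qquad y=u|_O+\eta .&
\end{array}\right.
\end{equation}
Here $U$ vanishes outside $\Gamma_c$, $y$ is the measurement and $\eta$ is a measurement error. We write $u^g$ for the solution that starts from rest and has boundary value $g$.

Boundary values, measurements and sources take values in $L^2(\Gamma)$, $L^2(O)$ and $H^{-1}(\Omega)$, respectively. For such a signal $f$, let $|f|_t$ be its $L^2$ norm over $(t,t+1)$. Functions given only for $t\ge0$ are extended by zero. For $\sigma\ge0$ we set
\[
\|f\|_\sigma=\sup_t e^{\sigma t}|f|_t,\qquad \|\bu\|_\sigma=\sup_t e^{\sigma t}\|\bu(t)\|_X .
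\]
Let $S_T\xi$ be the state at time $T$ when $U=p=0$, and let $\Psi_T\xi$ be the restriction of that solution to $(0,T)\times O$. Let $\Phi_TU$ be the state of $u^U$ at time $T$. Given a decay rate $d>0$, we use two assumptions.

\medskip
\noindent\textbf{(A1)} $p$ is supported in $[0,\infty)\times\overline{\Gamma_p}$ and $\|p\|_\cP:=\sup_{t\in\R}\|p\|_{H^1((t,t+1)\times\Gamma)}<\infty$.

\smallskip
\noindent\textbf{(A2)$_d$} There are $T>0$ and bounded linear maps $K_c:X\to L^2((0,T)\times\Gamma_c)$ and $K_o:L^2((0,T)\times O)\to X$ with $\|S_T+\Phi_TK_c\|<e^{-dT}$ and $\|S_T-K_o\Psi_T\|<e^{-dT}$.

\medskip
Our feedback laws do not use a bound on $\|p\|_\cP$. Assumption \textbf{(A2)$_d$} expresses stabilizability and detectability of the undisturbed plant. It holds for every $d$ if the plant is exactly controllable from $\Gamma_c$ and exactly observable from $O$ (see \cite{BLR}), since both operators can then be made zero. This is the setting of rapid stabilization. For an exponentially stable plant it holds for some $d$ with $K_c=K_o=0$, however small $\Gamma_c$ and $O$ are.

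\medskip
\textbf{Stabilization with local rejection.} The property under study is the following one.
\begin{equation}\label{goal}
\left\{\begin{array}{l}
\mbox{For each }\varepsilon\in(0,1)\mbox{ there are a causal feedback law and a constant }C\\
\mbox{such that, for }\eta=0,\mbox{ all }\xi\in X,\mbox{ all }p\mbox{ satisfying \textbf{(A1)} and all }t\ge0,\\[0.5ex]
\quad\|\bu(t)\|_X\le Ce^{-dt}\|\xi\|_X+C\|p\|_\cP,\\[0.5ex]
\quad\|u(t)\|_{L^2(\omega)}\le Ce^{-dt}\|\xi\|_X+\varepsilon\|p\|_\cP .
\end{array}\right.
\end{equation}
A causal feedback law relates $U$ on $(0,t)$ to $y$ on $(0,t)$, for each $t$, and gives a unique closed-loop solution on each such interval. It may be nonlinear, time-varying or multivalued.

Our lower bounds hold in a wider class. Fix $\xi$ and let $\eta=0$. A \emph{causal strategy} is any map $p\mapsto U[p]\in L^2_{\rm loc}([0,\infty);L^2(\Gamma_c))$, defined on the disturbances satisfying \textbf{(A1)} with $\|p\|_\cP\le1$, such that for every $t$
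\begin{equation}\label{causal}
u^p=u^{p'}\mbox{ in }(0,t)\times O\quad\Longrightarrow\quad U[p]=U[p']\mbox{ on }(0,t).
\end{equation}
Every causal feedback law defines a causal strategy, because $p$ enters $y$ only through $u^p|_O$. The \emph{residual} and the \emph{cost} of a strategy are
\[
\sup_p\ \limsup_{t\to\infty}\|u(t)\|_{L^2(\omega)}\qquad\mbox{and}\qquad\sup_p\|U[p]\|_0 .
\]
We denote by $R(M)$ the infimum of the residuals of the strategies of cost at most $M$, for $\xi=0$.

\medskip
\textbf{Travel times.} For a connected open set $N$, let $\ell_N(x,x')$ be the infimum of the lengths of the paths from $x$ to $x'$ that lie in $N$ apart from their endpoints. Distances to sets are defined as usual. For $N=\Omega$ or $N=D$ this is the geodesic distance, which is continuous on $\overline N\times\overline N$. We define the \emph{margin}
\begin{equation}\label{margin}
m=\inf_{a\in\Gamma_p,\ x\in\partial\omega}\Big[\ell_D(a,x)-\ell_\Omega(a,O)-\ell_D(\Gamma_c,x)\Big].
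\end{equation}
Thus $m\ge0$ means that the time needed to hear the disturbance, plus the time the control needs to reach a point of $\partial\omega$, never exceeds the time the disturbance needs to reach that point. The last two times are measured around $\omega$, although waves cross $\omega$ freely. The reason is that a wave which crosses $\omega$ does not leave it at rest.

\begin{rem}
The use of $\ell_D$ changes the answer. Let $\Omega=O$ be the unit disc, and let $\Gamma_c$ and $\Gamma_p$ be short arcs around $(0,-1)$ and $(0,1)$. Let $\omega$ be a thin ellipse around $[-l,l]\times\{-1/5\}$. Every point of $\overline\omega$ is strictly closer to $\Gamma_c$ than to $\Gamma_p$. For $l=1/5$ we have $m>0$, since $(\sqrt{17}+1)/5<6/5$. For $l=3/5$ we have $m<0$: the control needs a time close to $8/5$ to reach the middle of the upper side, and the disturbance a time close to $6/5$.
\end{rem}

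\textbf{Earlier work.} Table \ref{lit} lists the closest results known to us.

\begin{table}[ht]
\centering
\begin{tabular}{l|l|l}
Setting & Protected quantity & References\\ \hline
Matched disturbance, string & whole state & \cite{GJ,GHP}\\
Matched disturbance, other systems & whole state & \cite{BMP,CGPP,HP}\\
Decoupling in abstract linear systems & an output & \cite{Cur,WW}\\
Sources that surround the region & field in a region & \cite{LRT,Mil}\\
Exterior sources, known incident field & field in a region & \cite{GMO}\\
Causal noise control & field at some points & \cite{Mor,Fri}
\end{tabular}
\caption{\label{lit}Rejection of disturbances and active shielding.}
\end{table}

Property \eqref{goal} is a version of almost disturbance decoupling with internal stability, studied in finite dimension in \cite{WW}. In acoustics it is well known that a sensor must give enough advance warning, and \cite{Fri} shows that with finitely many sources the required advance can be infinite. Open-loop relatives of our problem are sidewise control \cite{SZ} and the localization of waves by unique continuation \cite{GS}. We are not aware of an earlier necessary and sufficient condition for protecting an open region by causal feedback in a multidimensional wave equation.

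\medskip
\textbf{Contribution.} For disturbances satisfying \textbf{(A1)} we prove the following.
\begin{itemize}
\item Under \textbf{(A2)$_d$}, property \eqref{goal} holds if and only if $m\ge0$ (Theorems \ref{main1} and \ref{main3}). The feedback law is linear and strictly causal, and bounded measurement errors have a bounded effect.
\item Under \textbf{(A2)$_d$}, if $m>0$ and the measurement is exact, one feedback law makes $\|u(t)\|_{L^2(\omega)}$ decay like $e^{-dt}$ in spite of the disturbance (Theorem \ref{main2}). Its controls may be unbounded.
\item Under \textbf{(A2)$_d$} and $m>0$ we have $R(M)\le C/\log M$ for large $M$. The reverse bound holds under assumption \textbf{(A3)} of Section \ref{s4}, which asks for a transversal segment from $\Gamma_p\setminus\overline{\Gamma_c}$ to $\omega$ near which the coefficients are constant (Theorem \ref{main4}).
\end{itemize}
We rely on the unique continuation theorem of Tataru \cite{Tat} and on its quantitative form, due to Laurent and L\'eautaud \cite{LL}. The foliation of a thin tube comes from \cite{Leb,LL}, and the passage from an estimate to a cost of control from \cite{Rob}. Sources obtained by cutting off a wave are standard in active shielding \cite{LRT}. The use of a concentrated wave to force an exponential cost goes back to \cite{Leb}. The new step is to cut off the wave of the \emph{exterior} problem, and to let the boundary control imitate the resulting sources through thin tubes in $D$, with a delay given by the length of the tube.

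\medskip
\textbf{Organization.} Section \ref{s2} contains the feedback design and the study of the closed loop for $m\ge0$. Section \ref{s3} treats $m<0$, and Section \ref{s4} treats controls of limited size. Each of these sections ends with its theorems. Section \ref{s5} discusses what remains open.

\section{Nonnegative margin case}\label{s2}

We extend the coefficients to smooth compactly supported functions on $\R^n$. We write $\cL^*$ for the formal adjoint of $\cL$, and $\cM$ for either of the two operators. Three known facts are used throughout.

\begin{rem}\label{facts}
(a) For initial data in $X$, an $L^2$ boundary value and a source in $L^2(0,T;H^{-1}(\Omega))$, there is a unique solution by transposition with $\bu\in C([0,T];X)$. It depends continuously on the data (see \cite{LLT}; the lower-order terms are a bounded perturbation). If $\cL^*\phi=F\in L^2$, $\phi|_\Gamma=0$ and $\phi(T)=\phi_t(T)=0$, then
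\begin{equation}\label{green}
\|\partial_\nu\phi\|_{L^2((0,T)\times\Gamma)}\le C\|F\|_{L^2},\qquad
\int_0^T\!\!\int_\Omega u^gF=-\int_0^T\!\!\int_\Gamma g\,\partial_\nu\phi .
\end{equation}
The same holds in $D$.

(b) For the Dirichlet problem in $N=\Omega$ or $N=D$, supports propagate with speed at most one for the distance $\ell_N$ (see \cite{KKL}).

(c) Let $N$ be connected and open, and let $B\subset N$ be open and nonempty. An $L^2_{\rm loc}$ solution of $\cM u=0$ in $(t_1,t_2)\times N$ that vanishes in $(t_1,t_2)\times B$ also vanishes where $t_1+\ell_N(x,B)<t<t_2-\ell_N(x,B)$ (see \cite{Tat,KKL}).
\end{rem}

\subsection{Feedback design}

Assume \textbf{(A2)$_d$}, and fix $d'>d$ such that both norms there are at most $e^{-d'T}$. We may replace $T$ by any multiple. Indeed, applying $K_c$ on consecutive intervals, and iterating the observer with gain $K_o$, replaces the two operators by their powers. Hence we assume $T\ge3+\max\ell_\Omega$. We also fix $\rho\in C_c^\infty(0,1)$ with $\rho\ge0$ and $\int\rho=1$, and put $\rho_\mu(t)=\mu\rho(\mu t)$ for $\mu\ge1$. All convolutions are in time.

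As in \cite{GHP}, the control is a sum $U=U_1+U_2$. Here $U_2$ is the control of a reference trajectory $z$ that vanishes in $\omega$, and $U_1$ stabilizes $u-z$.

\step{Imitation of an interior source}

We need the following special case of the semiglobal estimate of Laurent and L\'eautaud.

\begin{thm}[Theorem 1.10 and Remark 1.9 in \cite{LL}]\label{LLthm}
Let $P$ have smooth time-independent coefficients and principal part $\partial_t^2-\sum a^{ij}(x)\partial_i\partial_j$, with $(a^{ij})$ positive definite. Write $x=(x',x_n)$. Let $E$ be a smooth bounded open set in the variables $(t,x')$. Let $G(t,x')$ be smooth, positive in $E$ and negative outside $\overline E$. Suppose that the graphs $x_n=sG$ over $\overline E$ are noncharacteristic for all $s$ in a neighborhood of $[0,1]$. Let $Q$ and $Q_0\subset Q$ be open neighborhoods of $\mathcal C=\{0\le x_n\le G\}$ and of $\overline E\times\{0\}$. Then there are a neighborhood $Y$ of $\mathcal C$ and a constant $C$ such that, for $\mu\ge1$ and $\phi\in C_c^\infty(\R^{1+n})$,
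\[
\|\phi\|_{L^2(Y)}\le Ce^{C\mu}\big(\|(\phi,\nabla_x\phi)\|_{L^2(Q_0)}+\|P\phi\|_{L^2(Q)}\big)+C\mu^{-1}\|\phi\|_{H^1(Q)} .
\]
\end{thm}

\begin{lem}\label{tube}
Let $x_0$ and $x_1$ be joined, in an open set $N\subset\R^n$, by a path of length less than $L$. Let $B\subset N$ be a ball centered at $x_0$, and let $J=(t_1-L,t_1+L)$. There are a neighborhood $Y$ of $(t_1,x_1)$ and a constant $C$ such that, for $\mu\ge1$ and $\phi\in C_c^\infty(\R^{1+n})$,
\begin{equation}\label{tubeest}
\|\phi\|_{L^2(Y)}\le Ce^{C\mu}\big(\|\cL^*\phi\|_{L^2(J\times N)}+\|\phi\|_{L^2(J;H^1(B))}\big)+C\mu^{-1}\|\phi\|_{L^2(J;H^1(N))}.
\end{equation}
\end{lem}

\begin{pf}
We may assume $t_1=0$ and $x_0\ne x_1$. Taking a polygonal path, removing its loops and rounding its corners, we get a smooth embedded arc $\gamma$ in $N$ of length $l<L$, parametrized by arclength. With a smooth orthonormal frame $(e_i)$ normal to $\gamma$, we use the coordinates $(x',x_n)\mapsto\gamma(x_n)+\sum_{i<n}x_ie_i(x_n)$ near the arc. In them $a^{ij}=\delta_{ij}+O(|x'|)$.

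Fix $L'\in(l,L)$. Choose a smooth even function $h$, decreasing on $(0,\infty)$, with $h(0)=l$, $h(L')=0$ and $\sup|h'|<1$. For small $\varrho>0$ put
\[
G(t,x')=h\big((t^2+|x'|^2/\varrho^2)^{1/2}\big),\qquad E=\{G>0\}.
\]
The conormal of the graph of $sG$ is $(sG_t,s\nabla_{x'}G,-1)$. Its spatial part has squared length at least $1-C\varrho$, and its time component is at most $|s|\sup|h'|$ in modulus. So the graphs are noncharacteristic for small $\varrho$. Also $(0,x_1)\in\mathcal C\subset J\times N$ and $\overline E\times\{0\}\subset J\times B$. We apply Theorem \ref{LLthm} with $Q\Subset J\times N$ and $Q_0\subset J\times B$.

It remains to remove $\phi_t$ from the last term. Take $\zeta\in C_c^\infty(J\times N)$ equal to $1$ on $Q$. Multiplying $\cL^*\phi$ by $\zeta^2\phi$ and integrating by parts gives $\|\zeta\phi_t\|_{L^2}\le C\|\cL^*\phi\|_{L^2(J\times N)}+C\|\phi\|_{L^2(J;H^1(N))}$.
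\end{pf}

The next lemma says that a control switched on at time $\tau$ can imitate any source which it can reach in time through $D$. The wave that does this vanishes identically in $\omega$.

\begin{lem}\label{virtual}
Let $\tau\in\R$, and let $Z$ be a compact subset of $\{(t,x)\in\R\times D:\ t>\tau+\ell_D(\Gamma_c,x)\}$. There are a compact set $Z'\subset(\tau,\infty)\times(D\cup\Gamma_c)$ and a constant $C$ with the following property. For each $\mu\ge1$ there is a linear map that sends $f\in L^2(Z)$ to $w\in H^2(\R;H^1(\Omega))$ and $r\in L^2(\R;H^{-1}(\Omega))$, both supported in $Z'$, such that
\[
\cL w=\rho_\mu*f-r\ \mbox{ in }\R\times\Omega,\qquad \|w\|\le Ce^{C\mu}\|f\|_{L^2},\qquad\|r\|\le C\mu^{-1}\|f\|_{L^2}.
\]
\end{lem}

\begin{pf}
Let $(t_1,x_1)\in Z$ and $\ell_D(\Gamma_c,x_1)<L<t_1-\tau$. There is a path of length less than $L$ that starts at a point $x_0\notin\overline\Omega$, meets $\Gamma$ at a single point of $\Gamma_c$, and then runs in $D$ to $x_1$. Take a bounded open neighborhood $N$ of it with $\overline N\cap\overline\Omega\subset D\cup\Gamma_c$. Take a ball $B\subset N$ around $x_0$ with $\overline B\cap\overline\Omega=\emptyset$. Lemma \ref{tube} gives a neighborhood $Y$ of $(t_1,x_1)$. Finitely many such sets cover $Z$, so by linearity we may assume that $f$ vanishes outside one of them.

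Consider the map
\[
\Lambda\phi=(e^{C\mu}\cL^*\phi,\ e^{C\mu}\phi,\ \mu^{-1}\phi)\in L^2(J\times N)\times L^2(J;H^1(B))\times L^2(J;H^1(N)).
\]
By \eqref{tubeest}, the form $\Lambda\phi\mapsto\int f\phi$ is well defined and has norm at most $C\|f\|_{L^2}$. It is represented by a unique element of the closure of the range of $\Lambda$, which depends linearly on $f$. This means that
\[
f=\cL w_0+h_0+r_0\quad\mbox{in }\R^{1+n},
\]
where $w_0\in L^2(\R^{1+n})$ and $h_0,r_0\in L^2(\R;H^{-1}(\R^n))$. The supports of $w_0$ and $r_0$ lie in $\overline J\times\overline N$, and that of $h_0$ lies in $\overline J\times\overline B$. Moreover $\|w_0\|+\|h_0\|\le Ce^{C\mu}\|f\|$ and $\|r_0\|\le C\mu^{-1}\|f\|$.

Put $w=\rho_\mu*w_0$ and $r=\rho_\mu*r_0$. Then $w\in H^4(\R;L^2(\R^n))$, and the equation gives $\Delta w\in H^2(\R;H^{-1}(\R^n))$. Both norms are at most $C\mu^4e^{C\mu}\|f\|$. Hence $w\in H^2(\R;H^1(\R^n))$ with the required bound. We restrict to $\Omega$, where $h_0=0$.
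\end{pf}

\step{A reference trajectory that vanishes in $\omega$}

\begin{prop}\label{reference}
Let $G\subset\Gamma$ be compact, and let $\tau\in\R$ satisfy
\begin{equation}\label{slack}
\tau+\ell_D(\Gamma_c,x)<\ell_D(G,x)\quad\mbox{for all }x\in\partial\omega .
\end{equation}
For each $\mu\ge1$ there is a linear map $q\mapsto(z,V,r)$, defined for $q\in H^1(\R\times\Gamma)$ supported in $[0,1]\times G$, such that
\[
\cL z=r\mbox{ in }\R\times\Omega,\qquad z=V+\rho_\mu*q\mbox{ on }\R\times\Gamma,\qquad z=0\mbox{ in }\R\times\omega .
\]
The function $V$ vanishes outside $[\tau,\infty)\times\Gamma_c$, and $z$ and $r$ vanish for $t\le\min\{0,\tau\}$. With $\mathbf z=(z,z_t)$ and $C$ independent of $\mu$,
\begin{equation}\label{refest}
\|\mathbf z(t)\|_X+|V|_t\le Ce^{C\mu}e^{-d't}\|q\|_{H^1},\qquad |r|_t\le C\mu^{-1}e^{-d't}\|q\|_{H^1}.
\end{equation}
\end{prop}

\begin{pf}
By continuity, \eqref{slack} holds near $\partial\omega$ in $\overline D$. Choose $\chi\in C^\infty(\overline\Omega)$, equal to $0$ near $\overline\omega$ and to $1$ near $\Gamma$, such that \eqref{slack} holds on the compact set $\Sigma=\operatorname{supp}\nabla\chi\subset D$. Choose a second cutoff $\tilde\chi$, equal to $0$ near $\overline\omega$ and to $1$ near $\operatorname{supp}\chi$. Let $T_1=1+|\tau|+\max\ell_D$.

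Let $g\in L^2$ be supported in $[0,1]\times G$. Let $v_D$ solve $\cL v_D=0$ in the exterior domain $D$, starting from rest, with boundary values $g$ on $\Gamma$ and $0$ on $\partial\omega$. For $t\le T_1$ put $v[g]=\tilde\chi v_D$, extended by zero to $\Omega$. For $t\ge T_1$ continue $v[g]$ as the solution in $\Omega$ controlled by $K_c$ on consecutive intervals of length $T$. The following properties hold.
\begin{itemize}
\item $\cL v[g]=0$ near $\operatorname{supp}\chi$, for all times.
\item The boundary value of $v[g]$ is $g$ plus a control that vanishes outside $[T_1,\infty)\times\Gamma_c$.
\item The norm of the state, and $|\cdot|_t$ of this control, are at most $Ce^{-d't}\|g\|_{L^2}$.
\item $v[g]=0$ where $x\in D$ and $t<\ell_D(G,x)$, by Remark \ref{facts}(b).
\end{itemize}

We now gain one derivative. Let $\rho^\sharp(t)=\int_t^\infty\rho$ for $t>0$, and $\rho^\sharp=0$ for $t<0$. Its derivative is $\delta_0-\rho$, so $q=\rho^\sharp*q_t+\rho*q$. Put
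\[
v=\rho^\sharp*v[q_t]+\rho*v[q],\qquad\mbox{so that}\qquad v_t=v[q_t]-\rho*v[q_t]+\rho'*v[q].
\]
Both kernels are supported in $[0,1]$. Hence $v$ has the four properties above, with $q$ in place of $g$ and $\|q\|_{H^1}$ in the bound. In addition $\|(v_t,v_{tt})(t)\|_X\le Ce^{-d't}\|q\|_{H^1}$. The equation then bounds $\Delta v(t)$ in $H^{-1}$ near $\Sigma$, and interior elliptic regularity bounds $v(t)$ in $H^1$ near $\Sigma$. Therefore
\[
f=\cL(\chi v)=-2\nabla\chi\cdot\nabla v-(\Delta\chi+\alpha\cdot\nabla\chi)v
\]
satisfies $\|f(t)\|_{L^2}\le Ce^{-d't}\|q\|_{H^1}$. It is supported in $\{x\in\Sigma,\ t\ge\ell_D(G,x)\}$.

For integers $k\ge0$, let $f_k$ be the part of $f$ where $k\le t-\ell_D(G,x)<k+1$. It is supported in the time translate by $k$ of the fixed compact set
\[
Z=\{(t,x):\ x\in\Sigma,\ 0\le t-\ell_D(G,x)\le1\}.
\]
Lemma \ref{virtual} applies to $Z$, since \eqref{slack} holds on $\Sigma$. After translation it gives $w_k$ and $r_k$ with $\cL w_k=\rho_\mu*f_k-r_k$. We set
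\[
z=\rho_\mu*(\chi v)-\sum_kw_k,\qquad r=\sum_kr_k,\qquad V=z|_\Gamma-\rho_\mu*q .
\]
The equation and the support properties follow at once. The supports of the terms have bounded overlap and $\|f_k\|_{L^2}\le Ce^{-d'k}\|q\|_{H^1}$, which gives \eqref{refest}.
\end{pf}

\step{Stabilization from delayed measurements}

\begin{lem}\label{inner}
There is a linear map $\mathcal K$ from measurements to controls such that $\mathcal Ky$ on $(0,t+T)$ depends only on $y$ on $(0,t)$, and with the following property. If $\cL e=F$ and $e|_\Gamma=W+g$ for $t>0$, where $W=\mathcal K(e|_O+\eta)$, then $\mathbf e=(e,e_t)$ satisfies
\[
\|\mathbf e\|_\sigma+\|W\|_\sigma\le C\big(\|\mathbf e(0)\|_X+\|F\|_\sigma+\|g\|_\sigma+\|\eta\|_\sigma\big),\qquad\sigma\in\{0,d\}.
\]
\end{lem}

\begin{pf}
We use an observer and a predictor. Let $y_k$ and $W_k$ be the restrictions of $y$ and $\mathcal Ky$ to $(kT,(k+1)T)$, translated to $(0,T)$. Starting from $\hat\xi_0=0$ and $W_0=0$, define
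\[
\hat\xi_{k+1}=S_T\hat\xi_k+\Phi_TW_k+K_o\big(y_k-\Psi_T\hat\xi_k-u^{W_k}|_O\big),\qquad W_{k+1}=K_c\big(S_T\hat\xi_k+\Phi_TW_k\big).
\]
Take $y=e|_O+\eta$ and $\xi_k=\mathbf e(kT)$. Then $\xi_{k+1}=S_T\xi_k+\Phi_TW_k+\pi_k$ and $y_k=\Psi_T\xi_k+u^{W_k}|_O+\pi_k'$. Here $\pi_k$ and $\pi_k'$ are bounded by the norms of $F$, $g$ and $\eta$ on the $k$th interval. For $\epsilon_k=\xi_k-\hat\xi_k$ we find
\begin{align*}
\epsilon_{k+1}&=(S_T-K_o\Psi_T)\epsilon_k+\pi_k-K_o\pi_k',\\
\xi_{k+2}&=(S_T+\Phi_TK_c)\xi_{k+1}-\Phi_TK_c(S_T\epsilon_k+\pi_k)+\pi_{k+1}.
\end{align*}
Both recursions contract by the factor $e^{-d'T}<e^{-\sigma T}$. Summing geometric series bounds $\epsilon_k$, then $\xi_k$ and $W_k$. Remark \ref{facts}(a) gives the bound at intermediate times.
\end{pf}

\step{Estimation of the disturbance}

Fix $b\ge0$ with $m+b>0$, and then $\delta\in(0,1/2]$ with $6\delta<m+b$. The reference trajectory will respond to the delayed disturbance $p(\cdot-b)$. This delay allows us to include the case $m=0$.

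Choose finitely many points $a_j\in\Gamma_p$, and smooth functions $\zeta_j$ supported in $G_j=\{x\in\Gamma:\ell_D(x,a_j)\le\delta\}$, such that $\sum_j\zeta_j=1$ on $\overline{\Gamma_p}$. Choose $\theta\in C_c^\infty(0,2\delta)$ with $\sum_{k\in\mathbb Z}\theta(\cdot-k\delta)=1$. Let $\mathcal Q_j$ be the space of functions in $H^1(\R\times\Gamma)$ supported in $[0,2\delta]\times G_j$. Then
\begin{equation}\label{pieces}
p=\sum_j\sum_{k\ge-1}p_{jk}(\cdot-k\delta),\qquad p_{jk}=\theta\zeta_j\,p(\cdot+k\delta)\in\mathcal Q_j,\qquad\|p_{jk}\|_{H^1}\le C\|p\|_\cP .
\end{equation}
The embedding of $\mathcal Q_j$ into $L^2$ is compact, so $\mathcal Q_j$ has a basis that is orthogonal in both $H^1$ and $L^2$. Given $\mu$, the $L^2$-orthogonal projection $\Pi_j$ onto a large enough finite part of this basis satisfies
\begin{equation}\label{proj}
\|\Pi_jq\|_{H^1}\le\|q\|_{H^1},\qquad\|q-\Pi_jq\|_{L^2}\le\mu^{-1}\|q\|_{H^1},\qquad q\in\mathcal Q_j .
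\end{equation}
Put $s_j=\ell_\Omega(a_j,O)+4\delta$ and $I_j=(-s_j,s_j)$.

\begin{lem}\label{sensor}
Consider the solutions of $\cL u=0$ in $I_j\times\Omega$ with $\bu(-s_j)\in X$ and boundary value $g\in L^2(I_j\times\Gamma)$.

(i) If $u=0$ in $I_j\times O$, then $\theta\zeta_jg=0$.

(ii) For each $\kappa>0$ there is a bounded linear map $\mathcal E_j:L^2(I_j\times O)\to\mathcal Q_j$ such that all these solutions satisfy
\[
\|\mathcal E_j(u|_O)-\Pi_j(\theta\zeta_jg)\|_{H^1}\le\kappa\big(\|\bu(-s_j)\|_X+\|g\|_{L^2}\big).
\]
\end{lem}

\begin{pf}
(i) By Remark \ref{facts}(c), $u$ vanishes where $|t|<s_j-\ell_\Omega(x,O)$. On $G_j$ the right-hand side is at least $3\delta$, so $u=0$ near $[0,2\delta]\times G_j$. Test the equation with smooth functions supported in this neighborhood that vanish on $\Gamma$. Their normal derivatives are arbitrary, so $g=0$ there.

(ii) Each of the finitely many coordinates of $\Pi_j(\theta\zeta_jg)$ is a bounded linear form in $(\bu(-s_j),g)$. By (i) it vanishes on the kernel of the bounded map $(\bu(-s_j),g)\mapsto u|_{I_j\times O}$. It therefore lies in the closure of the range of the adjoint of that map. Approximating each coordinate gives $\mathcal E_j$.
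\end{pf}

\step{The feedback law}

Put $\tau_j=s_j+\delta-b$. For $x\in\partial\omega$, definition \eqref{margin} and the choice of $\delta$ give
\[
\ell_D(G_j,x)\ge\ell_D(a_j,x)-\delta\ge m-\delta+\ell_\Omega(a_j,O)+\ell_D(\Gamma_c,x)>\tau_j+\ell_D(\Gamma_c,x).
\]
So Proposition \ref{reference} applies to $(G_j,\tau_j)$. Given a sequence $q=(q_{jk})_{k\ge-1}$ with $q_{jk}\in\mathcal Q_j$, let $(z_{jk},V_{jk},r_{jk})$ be the triple associated with $q_{jk}$, and set
\begin{equation}\label{sum}
(z,U_2,r,\tilde p)=\sum_{j,k}\big(z_{jk},V_{jk},r_{jk},\rho_\mu*q_{jk}\big)(\cdot-k\delta-b).
\end{equation}
The term $(j,k)$ vanishes for $t\le k\delta$, and its contribution to $U_2$ vanishes for $t<k\delta+s_j+\delta$. We have $\cL z=r$, $z|_\Gamma=U_2+\tilde p$ and $z=0$ in $\R\times\omega$. The feedback law consists of \eqref{sum} and
\begin{align}
U&=U_1+U_2,\qquad U_1=\mathcal K(y-z|_O),\label{law1}\\
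q_{jk}&=\mathcal E_j\big(y(\cdot+k\delta)\big)-\Pi_j\big(\theta\zeta_j\,U(\cdot+k\delta)\big).\label{law2}
\end{align}

\subsection{Well-posedness and stability}

\begin{lem}\label{wp}
The law \eqref{sum}--\eqref{law2} determines $U$ on $(0,t+\delta)$ from $(y,U)$ on $(0,t)$. Consequently the closed loop has a unique solution with $\bu\in C([0,\infty);X)$ and $U\in L^2_{\rm loc}$.
\end{lem}

\begin{pf}
The value $q_{jk}$ is known at time $k\delta+s_j$. On $(0,t+\delta)$, the control $U_2$ involves only indices with $k\delta+s_j<t$. The control $U_1$ involves $y$ and $z$ up to time $t+\delta-T$, hence only indices with $k\delta<t+\delta-T\le t-s_j$. We can therefore solve on consecutive intervals of length $\delta$, using Remark \ref{facts}(a).
\end{pf}

\begin{prop}\label{closed}
For each $\mu\ge1$, the tolerance $\kappa$ can be chosen so that the closed-loop solutions satisfy, for $t\ge0$,
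\begin{align*}
\|\bu(t)\|_X+|U|_t&\le C_\mu\big(e^{-dt}\|\xi\|_X+\|\eta\|_0\big)+Ce^{C\mu}\|p\|_\cP,\\
\|u(t)\|_{L^2(\omega)}&\le C_\mu\big(e^{-dt}\|\xi\|_X+\|\eta\|_0\big)+(C_1b+C\mu^{-1})\|p\|_\cP .
\end{align*}
Here $C$ is independent of $\mu$, and $C_1$ is independent of $\mu$, $b$ and $\delta$.
\end{prop}

\begin{pf}
Let $\sigma\in\{0,d\}$ and $\|q\|_\sigma=\sup_{j,k}e^{\sigma k\delta}\|q_{jk}\|_{H^1}$. We first prescribe $q$ freely, and solve \eqref{plant} with \eqref{sum} and \eqref{law1}. This system does not involve $\kappa$. Since $\sigma<d'$, estimate \eqref{refest} gives
\begin{equation}\label{e1}
\|\mathbf z\|_\sigma+\|U_2\|_\sigma\le Ce^{C\mu}\|q\|_\sigma,\qquad\|r\|_\sigma\le C\mu^{-1}\|q\|_\sigma,\qquad\|\tilde p\|_\sigma\le C\|q\|_\sigma .
\end{equation}
For $t>0$ the difference $e=u-z$ solves $\cL e=-r$ with $e|_\Gamma=\mathcal K(e|_O+\eta)+p-\tilde p$. On $(-1,0)$ the function $z$ starts from rest and has boundary value $\tilde p=\tilde p-p$. Thus $\mathbf z(0)$ is bounded in terms of $r$ and $p-\tilde p$, and Lemma \ref{inner} yields
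\begin{equation}\label{e2}
\|\mathbf e\|_\sigma+\|U_1\|_\sigma\le C_1\big(\|\xi\|_X+\|\eta\|_\sigma+\|r\|_\sigma+\|p-\tilde p\|_\sigma\big).
\end{equation}

Let $\mathcal F(q,\xi,\eta,p)$ be the right-hand side of \eqref{law2} computed on this solution. It is linear in its four arguments. By \eqref{e1} and \eqref{e2} it is bounded for the norms with index $\sigma$. If $\xi=0$ and $\eta=0$, then $u$ extended by zero is a solution for all real times. With $q^p=(\Pi_jp_{jk})$, Lemma \ref{sensor}(ii) then gives
\[
\|\mathcal F(q,0,0,p)-q^p\|_\sigma\le C\kappa\big(\|\bu\|_\sigma+\|U\|_\sigma+\|p\|_\sigma\big)\le C\kappa e^{C\mu}\big(\|q\|_\sigma+\|p\|_\sigma\big).
\]
Choose $\kappa$ so that $C\kappa e^{C\mu}\le1/(2\mu)$ for both values of $\sigma$. Then $\mathcal F$ is a contraction in $q$. Its fixed point gives a closed-loop solution, which is the only one by Lemma \ref{wp}.

By linearity we may treat $\xi$, $\eta$ and $p$ separately. For the data $(\xi,0,0)$ we use $\sigma=d$, and for $(0,\eta,0)$ we use $\sigma=0$. This gives the terms with $C_\mu$. For $(0,0,p)$ we use $\sigma=0$. The fixed point satisfies $\|q-q^p\|_0\le(2\mu)^{-1}(\|q\|_0+\|p\|_0)$. By \eqref{pieces} and \eqref{proj},
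\[
\|q\|_0\le C\|p\|_\cP,\qquad\sup_{j,k}\|q_{jk}-p_{jk}\|_{L^2}\le C\mu^{-1}\|p\|_\cP .
\]
Now write
\[
p-\tilde p=\big[p-(\rho_\mu*p)(\cdot-b)\big]+\sum_{j,k}\big(\rho_\mu*(p_{jk}-q_{jk})\big)(\cdot-k\delta-b).
\]
Since $\|p-p(\cdot-h)\|_0\le h\|p\|_\cP$ for $h\ge0$, we get $\|p-\tilde p\|_0\le(b+C\mu^{-1})\|p\|_\cP$. Both estimates now follow from \eqref{e1}, \eqref{e2} and the identity $u=e$ in $\omega$.
\end{pf}

\subsection{Conclusion}

If $m>0$, we apply Proposition \ref{closed} with $b=0$ and $\mu=\max\{1,C/\varepsilon\}$. If $m=0$, we first take $b=\varepsilon/(2C_1)$ and then take $\mu$ large. This proves our first main result.

\begin{thm}\label{main1}
Assume \textbf{(A2)$_d$} and $m\ge0$. For each $\varepsilon\in(0,1)$ there are a linear, strictly causal feedback law and constants $C_\varepsilon$, $M_\varepsilon$ with the following property. For all $\xi\in X$, all $p$ satisfying \textbf{(A1)} and all $\eta$ with $\|\eta\|_0<\infty$, the closed loop has a unique solution, and for $t\ge0$
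\begin{align*}
\|\bu(t)\|_X+|U|_t&\le C_\varepsilon\big(e^{-dt}\|\xi\|_X+\|\eta\|_0\big)+M_\varepsilon\|p\|_\cP,\\
\|u(t)\|_{L^2(\omega)}&\le C_\varepsilon\big(e^{-dt}\|\xi\|_X+\|\eta\|_0\big)+\varepsilon\|p\|_\cP .
\end{align*}
If $m>0$, one can take $M_\varepsilon=e^{C/\varepsilon}$ with $C$ independent of $\varepsilon$.
\end{thm}

If the control and the state outside $\omega$ are allowed to grow, the residual can be removed.

\begin{thm}\label{main2}
Assume \textbf{(A2)$_d$}, $m>0$ and $\eta=0$. There is a linear, strictly causal feedback law, defined on exact measurements, such that for all $\xi\in X$ and all $p$ satisfying \textbf{(A1)},
\[
\|u(t)\|_{L^2(\omega)}\le Ce^{-dt}\big(\|\xi\|_X+\|p\|_\cP\big),\qquad t\ge0 .
\]
\end{thm}

\begin{pf}
Take $b=0$. If $k\delta\ge s_j$, Lemma \ref{sensor}(i) shows that $p_{jk}$ is a linear, possibly unbounded, function of $(y,U)$ on $(0,k\delta+s_j)$. Replace \eqref{law2} by $q_{jk}=p_{jk}$ for these indices, and by $q_{jk}=0$ for the finitely many others. In the nonzero terms of \eqref{sum}, use $\mu=e^{dk\delta}$. Lemma \ref{wp} and estimate \eqref{e2} are unchanged. From \eqref{refest}, $d<d'$ and $\|q-\rho_\mu*q\|_{L^2}\le\mu^{-1}\|q\|_{H^1}$ we get $\|r\|_d+\|p-\tilde p\|_d\le C\|p\|_\cP$. Now use \eqref{e2} with $\sigma=d$.
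\end{pf}

\section{Negative margin case}\label{s3}

Here we show that no causal strategy succeeds when $m<0$. The argument does not use \textbf{(A2)$_d$}, and $T$ now denotes an arbitrary time horizon.

\subsection{Disturbance design}

We repeat one pulse, each time with the sign that is worse for the controller. This reduces an arbitrary strategy to an open-loop control that starts late.

\begin{lem}\label{adversary}
Fix $\xi$ and a causal strategy with cost $M\le\infty$ and residual less than $R'$. Let $q$ be supported in $[0,T]\times\overline{\Gamma_p}$, with $\|q\|_{H^1(\R\times\Gamma)}\le1$. Suppose that $u^q=0$ in $(0,s)\times O$, where $0\le s\le T$. Then there is $W\in L^2((0,T)\times\Gamma_c)$ such that
\[
W=0\mbox{ for }t<s,\qquad\|W\|_{L^2}\le M\sqrt{T+1},\qquad\max_{0\le t\le T}\|u^{q+W}(t)\|_{L^2(\omega)}\le R' .
\]
\end{lem}

\begin{pf}
Let $t_k=k(T+1)$. For any signs $\epsilon_k$, the disturbance $p=\sum_{k\ge0}\epsilon_kq(\cdot-t_k)$ satisfies $\|p\|_\cP\le1$. By \eqref{causal}, the solution on $[0,t_k+T]$ depends only on $\epsilon_0,\dots,\epsilon_k$. Choose the signs successively, so that $\epsilon_k$ maximizes $\max_{[t_k,t_k+T]}\|u(t)\|_{L^2(\omega)}$. For the resulting $p$ and some large $k$, this maximum is at most $R'$.

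The same bound then holds for both solutions $u^\pm$ that correspond to $\epsilon_k=\pm1$ and the same earlier signs. By \eqref{causal}, their controls $U^\pm$ agree on $(0,t_k+s)$. Put $W=\frac12(U^+-U^-)(\cdot+t_k)$. Then $u^{q+W}=\frac12(u^+-u^-)(\cdot+t_k)$ on $[0,T]$, and the three properties follow.
\end{pf}

The pulse is chosen with the help of an adjoint wave in $D$.

\begin{prop}\label{dual}
Let $m<0$. There are $0\le s<T$, a function $q\in C_c^\infty((0,T)\times\Gamma_p)$ and a function $\phi\in C^\infty([0,T]\times\overline\Omega)$, vanishing on $\Gamma$ and near $t=T$, such that
\[
\cL^*\phi=0\mbox{ in }(0,T)\times D,\qquad\partial_\nu\phi=0\mbox{ on }(s,T)\times\Gamma_c,\qquad u^q=0\mbox{ in }(0,s)\times O,
\]
and $\int_0^T\!\int_\Gamma q\,\partial_\nu\phi\ne0$.
\end{prop}

\begin{pf}
Choose $a\in\Gamma_p$, $x_*\in\partial\omega$ and $\delta>0$ with
\[
\ell_D(a,x_*)+4\delta<\ell_\Omega(a,O)+\ell_D(\Gamma_c,x_*).
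\]
Put $t_*=\ell_D(a,x_*)+\delta$ and $s=\max\{0,\ell_\Omega(a,O)-\delta\}$, and take $T>\max\{s,t_*+\delta\}$. Let $h\in C_c^\infty(\R\times\partial\omega)$ satisfy $h(t_*,x_*)=1$ and be supported where $|t-t_*|<\delta$ and $\ell_D(x,x_*)<\delta$. Let $\phi$ be the smooth solution of $\cL^*\phi=0$ in $\R\times D$ that vanishes for $t\ge t_*+\delta$, with $\phi=h$ on $\partial\omega$ and $\phi=0$ on $\Gamma$.

By Remark \ref{facts}(b), $\phi$ is supported where $t\le t_*+2\delta-\ell_D(x,x_*)$. On $\Gamma_c$ this bound is less than $\ell_\Omega(a,O)-\delta$. Hence $\partial_\nu\phi=0$ on $(s,T)\times\Gamma_c$.

Let $G=\{x\in\Gamma_p:\ell_\Omega(x,a)<\delta\}$, and suppose that $\partial_\nu\phi=0$ on $(0,T)\times G$. For $t>0$, the extension of $\phi$ by zero then solves the equation in the union of $D$ and a small ball around $a$. By Remark \ref{facts}(c), $\phi=0$ where $t>\ell_D(a,x)$. This contradicts $\phi(t_*,x_*)=1$. So some $q\in C_c^\infty((0,T)\times G)$ has a nonzero integral against $\partial_\nu\phi$. By Remark \ref{facts}(b), $u^q=0$ in $(0,s)\times O$.

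Finally we extend $\phi$ smoothly into $\omega$, keeping it zero near $t=T$.
\end{pf}

\subsection{Conclusion}

Normalize the pulse of Proposition \ref{dual} by $\|q\|_{H^1}=1$, and let $F=\cL^*\phi$. Given a strategy with residual less than $R'$, take $W$ from Lemma \ref{adversary}. Since $W\partial_\nu\phi=0$, identity \eqref{green} gives
\[
0<\Big|\int_0^T\!\!\int_\Gamma q\,\partial_\nu\phi\Big|=\Big|\int_0^T\!\!\int_\omega u^{q+W}F\Big|\le R'\,\|F\|_{L^1(0,T;L^2(\omega))}.
\]
Neither $q$ nor $\phi$ depends on the strategy. Together with Theorem \ref{main1}, this proves the criterion.

\begin{thm}\label{main3}
If $m<0$, there is $c>0$ such that every causal strategy has residual at least $c$, whatever its cost and whatever the initial state. Consequently, under \textbf{(A2)$_d$}, property \eqref{goal} holds if and only if
\[
\ell_\Omega(a,O)+\ell_D(\Gamma_c,x)\le\ell_D(a,x)\quad\mbox{for all }a\in\Gamma_p\mbox{ and }x\in\partial\omega .
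\]
\end{thm}

\section{Bounded control case}\label{s4}

We now show that the order $e^{C/\varepsilon}$ in Theorem \ref{main1} cannot be improved under the following assumption.

\medskip
\noindent\textbf{(A3)} There are $a\in\Gamma_p\setminus\overline{\Gamma_c}$ and $x_*\in\omega$ such that the segment $(a,x_*]$ lies in $\Omega$ and is not tangent to $\Gamma$ at $a$. The coefficients $\lambda$, $\alpha$, $\beta$ are constant near $[a,x_*]$ in $\overline\Omega$.

\medskip
\noindent For a convex domain and constant coefficients, \textbf{(A3)} only asks that $\Gamma_p\not\subset\overline{\Gamma_c}$.

\subsection{Disturbance design}

The pulse is now the trace of a wave concentrated on the segment. We allow complex values.

\begin{prop}\label{beam}
Assume \textbf{(A3)}. There are $T,c,C>0$ and, for each large integer $k$, functions $q\in C_c^\infty((0,T)\times\Gamma_p)$ and $F\in C_c^\infty((0,T)\times\omega)$ such that
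\[
\|q\|_{H^1}+\|F\|_{L^2}\le Ck^{1-n/4},\qquad\Big|\int_0^T\!\!\int_\omega u^qF\Big|\ge ck^{1-n/2},\qquad\|\partial_\nu\phi\|_{L^2((0,T)\times\Gamma_c)}\le Ce^{-ck}.
\]
Here $\phi$ is the adjoint solution associated with $F$ in Remark \ref{facts}(a).
\end{prop}

\begin{pf}
Take $a=0$ and $x_*=le_1$, and write $x=(x_1,x')$. Choose $t_0\in(0,l/2)$ so small that $[-t_0e_1,0)$ lies outside $\overline\Omega$ and $\Gamma\cap B(0,4t_0)\subset\Gamma_p\setminus\overline{\Gamma_c}$. Put $T=t_0+l$ and $\gamma(t)=(t-t_0)e_1$. With the constant values of the coefficients, let $E=\exp(\lambda t-\alpha\cdot x/2)$, $\beta_0=\beta+\lambda^2-|\alpha|^2/4$ and $\cL_0=\partial_t^2-\Delta-\beta_0$. Near the segment in $\overline\Omega$,
\[
\cL(Ev)=E\,\cL_0v,\qquad\cL^*(E^{-1}v)=E^{-1}\cL_0v .
\]

\step{An explicit beam}

We start from Bateman's solutions of the wave equation (see \cite{KP}). Let
\[
A=x_1+t-i,\qquad\Theta=x_1-t+t_0+|x'|^2/A .
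\]
For holomorphic $f$, direct differentiation gives
\[
(\Delta-\partial_t^2)\big(A^{j-\frac{n-1}2}f(\Theta)\big)=4j\,A^{j-1-\frac{n-1}2}f'(\Theta).
\]
We have $\operatorname{Im}\Theta=|x'|^2/|A|^2$ and $|1-i\Theta|^2=(1+\operatorname{Im}\Theta)^2+(\operatorname{Re}\Theta)^2$. Hence, on bounded sets,
\begin{equation}\label{gauss}
c|x-\gamma(t)|^2\le\log|1-i\Theta|\le C|x-\gamma(t)|^2 .
\end{equation}
Let $f_0=(1-i\Theta)^{-k}$ and $f_j=(-i)^j(1-i\Theta)^{j-k}/((k-1)\cdots(k-j))$, so that $f_j'=f_{j-1}$. Define
\[
\mathcal B_k=A^{-\frac{n-1}2}\sum_{0\le j\le k/2}\frac{(-\beta_0A/4)^j}{j!}f_j(\Theta)=A_k\,(1-i\Theta)^{-k}.
\]
Since $(k-1)\cdots(k-j)\ge(k/2)^j$, the amplitude $A_k$ tends to $A^{-(n-1)/2}$ in $C^1$ on bounded sets. The sum for $\cL_0\mathcal B_k$ telescopes to $-\beta_0$ times the last term of $\mathcal B_k$, which is $O(C^k/\lfloor k/2\rfloor!)$.

Let $\chi\in C_c^\infty(B(0,\varrho))$ equal $1$ near $0$, and put $\psi=\chi(x-\gamma(t))\mathcal B_k$ for $0\le t\le T$. By \eqref{gauss}, and since $\Theta=0$ and $\Theta_t=-1$ on the ray,
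\begin{equation}\label{psi}
\cL_0\psi=O(e^{-ck}),\qquad\psi_t=-ik\psi+O\big((1+k|x-\gamma(t)|)e^{-ck|x-\gamma(t)|^2}\big).
\end{equation}
The ray meets $\Gamma$ only at time $t_0$. So we can fix $\varrho<t_0$ small enough for the following to hold.
\begin{itemize}
\item The coefficients are constant on the part of the support of $\psi$ that lies in $\overline\Omega$.
\item $\psi$ vanishes in $\overline\Omega$ for $t$ near $0$, and is supported in $\omega$ for $t\ge T-\varrho$.
\item The support of $\psi$ meets $[0,T]\times\Gamma$ only inside $(0,2t_0)\times B(0,t_0)$.
\end{itemize}

\step{The pulse and the test function}

Let $\vartheta(t)$ be smooth and nonincreasing, equal to $1$ for $t\le T-\varrho$ and to $0$ near $T$. Set
\[
q=E\overline\psi|_\Gamma,\qquad F=E^{-1}(2\vartheta'\psi_t+\vartheta''\psi).
\]
By transversality, $|x-\gamma(t)|^2\ge c(|x|^2+|t-t_0|^2)$ on the support of $q$, which lies in the $n$-dimensional manifold $\R\times\Gamma$. The bounds on $\|q\|_{H^1}$ and $\|F\|_{L^2}$ then follow from \eqref{gauss}.

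The function $u^q-E\overline\psi$ has zero initial and boundary data and a source $O(e^{-ck})$. By \eqref{psi},
\[
\int_0^T\!\!\int_\omega u^qF=-2ik\int_0^T\!\!\int_\omega\vartheta'|\psi|^2+O(k^{(1-n)/2}).
\]
By \eqref{gauss}, the first term has modulus at least $ck^{1-n/2}$.

Finally, write $\phi=E^{-1}\vartheta\psi-\phi_1+\phi_2$, where $\phi_1$ and $\phi_2$ solve the adjoint equation with zero data at time $T$. The function $\phi_1$ has no source and has boundary value $E^{-1}\psi|_\Gamma$. The function $\phi_2$ has zero boundary value and a source $O(e^{-ck})$. For $t\ge0$, Remark \ref{facts}(b) shows that $\phi_1$ is supported in $\{|x|\le3t_0\}$. So $\psi$ and $\phi_1$ both vanish near $[0,T]\times\overline{\Gamma_c}$, and \eqref{green} applied to $\phi_2$ gives the last bound.
\end{pf}

\subsection{Conclusion}

\begin{thm}\label{main4}
(i) If $\Gamma_p\not\subset\overline{\Gamma_c}$, then $R(M)>0$ for every finite $M$.

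(ii) If \textbf{(A2)$_d$} holds for some $d>0$ and $m>0$, then $R(M)\le C/\log M$ for all large $M$.

(iii) If \textbf{(A3)} holds, then $R(M)\ge c/\log M$ for some $c>0$ and all $M\ge2$.

\noindent In particular, under the assumptions of (ii) and (iii), $R(M)$ is of exact order $1/\log M$ as $M\to\infty$.
\end{thm}

\begin{pf}
(i) Suppose that $R(M)=0$. Take $q\in C_c^\infty((0,1)\times(\Gamma_p\setminus\overline{\Gamma_c}))$ with $\|q\|_{H^1}=1$, and let $T=2+\max\ell_\Omega$. Lemma \ref{adversary} with $s=0$ gives a bounded sequence $W_i$ such that $u^{q+W_i}\to0$ in $L^2((0,T)\times\omega)$. For a weak limit $W$, the solution $u^{q+W}$ vanishes in $(-\infty,T)\times\omega$. By Remark \ref{facts}(c) it vanishes in $\Omega$ for $t<2$. So $q+W=0$ for $t<2$. This is impossible, since $q\ne0$ and $W$ vanishes outside $\Gamma_c$.

(ii) Apply Theorem \ref{main1} with $\varepsilon=C/\log M$.

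(iii) Consider a strategy of cost at most $M$ and residual less than $R'$. Let $q$, $F$, $\phi$ be as in Proposition \ref{beam}, and let $\hat q=q/\|q\|_{H^1}$. Apply Lemma \ref{adversary} with $s=0$ to the real and imaginary parts of $\hat q$. We obtain a complex control $W$ with $\|W\|_{L^2}\le CM$ and $\|u^{\hat q+W}(t)\|_{L^2(\omega)}\le2R'$ on $[0,T]$. By \eqref{green},
\[
ck^{-n/4}\le\Big|\int_0^T\!\!\int_\omega u^{\hat q}F\Big|\le\Big|\int_0^T\!\!\int_\omega u^{\hat q+W}F\Big|+\Big|\int_0^T\!\!\int_{\Gamma_c}W\partial_\nu\phi\Big|\le CR'k^{1-n/4}+CMe^{-ck}.
\]
Take $k=\lceil C'\log M\rceil$ with a large fixed $C'$. The last term is then at most half of the left-hand side, so $R'\ge c/\log M$.
\end{pf}

\begin{rem}
Under \textbf{(A3)}, some regularity of the disturbance is needed. Suppose that all disturbances with $\|p\|_0\le1$ are allowed. In the last proof we may then normalize $q$ by $\|q\|_{L^2}\le Ck^{-n/4}$. Letting $k\to\infty$ gives a positive lower bound for the residual that is the same for all finite $M$.
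\end{rem}

\section{Concluding remarks}\label{s5}

For the plant \eqref{plant}, under \textbf{(A1)} and \textbf{(A2)$_d$}, the sign of the margin \eqref{margin} decides whether feedback can make the effect of the disturbance in $\omega$ arbitrarily small. The margin does not involve the lower-order coefficients, and the protection is obtained without lowering the decay rate $d$. No backstepping transformation is used.

The results have the following limits. The design needs the exact coefficients. The gain $C_\varepsilon$ from the initial state and from measurement errors is finite, but we have not estimated it, and we have no estimate of the cost when $m=0$. The logarithmic lower bound is proved only under \textbf{(A3)}. Neumann actuation, and regions that touch the boundary, are not treated.

\end{document}
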